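\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\vnmse}{\mathit{vNMSE}}
\newcommand{\T}[1]{\medskip\noindent\textbf{#1}}

\title{DRIVE Without Tail Bounds:\\ A Short Proof for One-bit Distributed Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider DRIVE, the algorithm of Vargaftik et al.\ for estimating the mean of $n$ vectors in $\mathbb R^d$ from about one bit per coordinate. We give a short, self-contained proof of its main guarantee. The original analysis uses two separate tail estimates and a Beta-function computation. We replace them by a single inequality between negative moments, which follows from $\sqrt{a^2+b^2}\le|a|+|b|$. The resulting bound on the normalized mean squared error, $\frac1n\big(\frac\pi2-1+\frac{\pi}{2(d-1)}\big)$, holds for all $d\ge2$ and implies both of the original bounds.
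\end{abstract}

\section{Introduction}

In distributed and federated learning, a server repeatedly averages $d$-dimensional vectors held by $n$ clients. Since $d$ is large, the clients compress their vectors, and one asks how small the Normalized Mean Squared Error (NMSE) of the average can be. For example, Suresh et al.~\cite{suresh} obtain an NMSE of $O(\frac{\log d}{n})$ from $O(d)$ bits per client by stochastically rounding a randomly rotated vector.

Vargaftik, Ben Basat, Portnoy, Mendelson, Ben-Itzhak, and Mitzenmacher~\cite{drive} reach $O(\frac1n)$ with DRIVE, which sends only the signs of the rotated vector and one scalar. Their main result \cite[Theorems 3--5]{drive} says that, under a uniform random rotation, DRIVE is unbiased and its NMSE equals $\vnmse/n$, where the single-vector error $\vnmse$ satisfies
\begin{align}
\vnmse&\le 2.92 &&\text{for all } d\ge2,\label{eq:old1}\\
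\vnmse&\le \frac\pi2-1+\sqrt{\frac{(6\pi^3-12\pi^2)\ln d+1}{d}} &&\text{for all } d\ge135.\label{eq:old2}
\end{align}
The difficulty is to bound $\E[\norm{T}_1^{-2}]$ from above, for a uniformly random unit vector $T$. In~\cite{drive}, this is done by estimating the probability that $\norm T_1$ is small, with Chebyshev's inequality for~\eqref{eq:old1} and with Bernstein's inequality for~\eqref{eq:old2}.

Later works extend the method. EDEN~\cite[Theorem 2.3]{eden} covers general bit budgets, again through concentration and with an $O(\sqrt{\log d/d})$ remainder. RaBitQ~\cite{rabitq} uses the same estimate for inner products, and \cite{ann,erez} express the error of such estimates as an expected ratio and study it in high dimension. Ben-Basat et al.~\cite{rht} analyze Hadamard rotations and give the bound $\frac\pi2-1$ for uniform ones. They work with a deterministic scale, as in \cite[Appendix A.4]{drive}, which defines a different estimate whose error involves no negative moment.

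We keep the original estimate and bound the negative moment directly. Let $L_k$ be the sum of the absolute values of $k$ independent standard normal variables, and let $\mu=\sqrt{2/\pi}$. Weighting one summand by its own size turns it into the length of a planar Gaussian vector, and that length is at most the sum of \emph{two} summands. Using this twice gives
\[
1\ \ge\ \mu(d-2)\,\E\big[L_{d-1}^{-1}\big]\ \ge\ \mu^2(d-2)(d-1)\,\E\big[L_d^{-2}\big].
\]
In polar coordinates this says that $\vnmse\le\frac\pi2-1+\frac{\pi}{2(d-1)}$, which implies both \eqref{eq:old1} and~\eqref{eq:old2}.

This step is our contribution, and to our knowledge it is new in the analysis of DRIVE. Its ingredients are classical: a sum is size-biased by biasing one summand~\cite[Section 2.4]{agk}, and biasing the absolute value of a normal variable by a power gives a chi distribution (see, e.g., \cite{pitman} for the square). A related way to bound negative moments, through the Laplace transform, appears in~\cite[Lemma 6.1]{fathi}. The remaining steps (Lemma~\ref{lem:sse} and Theorems~\ref{thm:unbiased} and~\ref{thm:dme}) follow the ideas of~\cite{drive}, and we prove them in full.

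\section{Problem Formulation and Notation}

We use the model and terminology of~\cite{drive}. Throughout, $d\ge2$ and all input vectors are nonzero.

\T{1b - Vector Estimation.} A sender encodes $x\in\mathbb R^d$ in $d(1+o(1))$ bits, from which a receiver forms an estimate $\widehat x$. The error is measured by $\vnmse=\E[\norm{x-\widehat x}_2^2]/\norm x_2^2$.

\T{1b - Distributed Mean Estimation.} Clients $c=1,\dots,n$ encode vectors $x_{(c)}\in\mathbb R^d$ under the same budget, and a server forms an estimate $\widehat{x}_{\rm avg}$ of $x_{\rm avg}=\frac1n\sum_c x_{(c)}$. The error is measured by
\[
\mathit{NMSE}=\frac{\E[\norm{x_{\rm avg}-\widehat x_{\rm avg}}_2^2]}{\frac1n\sum_c\norm{x_{(c)}}_2^2}.
\]

\T{Notation.} We write $\breve x=x/\norm x_2$. The function $\sign$ acts coordinatewise, with $\sign(0)=1$.

\smallskip\noindent\textit{Uniform random rotation.} This is a Haar-distributed orthogonal $d\times d$ matrix $R$. For any fixed orthogonal $Q$, the matrix $RQ$ is distributed as $R$. For any fixed $x$, the vector $R\breve x$ is distributed as $T$, a uniform point on the unit sphere of $\mathbb R^d$.

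\smallskip\noindent\textit{Normal variables.} Let $Z_1,Z_2,\dots$ be independent standard normal variables, and set
\[
L_k=|Z_1|+\dots+|Z_k|,\qquad L_0=0,\qquad \mu=\E|Z_1|=\sqrt{2/\pi}.
\]
By polar coordinates, the direction of $(Z_1,\dots,Z_k)$ is uniform and independent of its length, and the length has density proportional to $t^{k-1}e^{-t^2/2}$ on $t>0$. This density is $\mu e^{-t^2/2}$ for $k=1$ and $te^{-t^2/2}$ for $k=2$.

\T{Shared Randomness.} A sender's rotation is known to the receiver and costs no communication.

\section{The DRIVE Algorithm}

Algorithm~\ref{alg:drive} recalls DRIVE with the scale used for mean estimation. As in the theorems of~\cite{drive}, the scalar $S$ is treated as exact; Section~\ref{sec:discussion} accounts for rounding it.

\begin{algorithm}[ht]
\caption{DRIVE~\cite{drive}}\label{alg:drive}
\smallskip
\begin{minipage}[t]{0.52\linewidth}
\textbf{Sender:}\\
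1: Compute $Rx$ and $S=\norm x_2^2/\norm{Rx}_1$.\\
2: Transmit $S$ and $\sign(Rx)$.
\end{minipage}\hfill
\begin{minipage}[t]{0.44\linewidth}
\textbf{Receiver:}\\
1: Output $\widehat x=S\,R^\top\sign(Rx)$.
\end{minipage}
\smallskip
\end{algorithm}

We begin with two identities that hold for every rotation. The first places $\widehat x$ on the hyperplane through $x$ perpendicular to $x$, and the second is then Pythagoras' theorem (cf.~\cite{eden,erez}).

\begin{lemma}\label{lem:sse}
For any orthogonal $R$, we have $\langle\widehat x,x\rangle=\norm x_2^2$ and
$\dfrac{\norm{x-\widehat x}_2^2}{\norm x_2^2}=\dfrac{d}{\norm{R\breve x}_1^2}-1\le d-1$.
\end{lemma}
\begin{proof}
First, $\langle\widehat x,x\rangle=S\langle\sign(Rx),Rx\rangle=S\norm{Rx}_1=\norm x_2^2$. Hence $\norm{x-\widehat x}_2^2=\norm{\widehat x}_2^2-\norm x_2^2=dS^2-\norm x_2^2$. Now substitute $S=\norm x_2/\norm{R\breve x}_1$ and note that $\norm{R\breve x}_1\ge\norm{R\breve x}_2=1$.
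\end{proof}

\section{DRIVE With a Uniform Random Rotation}

From here on, $R$ is a uniform random rotation.

\subsection{1b - Vector Estimation}

Unbiasedness follows from the pairing of rotations in \cite[Appendix A.2]{drive}, written here without coordinates.

\begin{theorem}\label{thm:unbiased}
For every $x$, we have $\E[\widehat x]=x$.
\end{theorem}
\begin{proof}
The matrix $Q=2\breve x\breve x^\top-I$ is symmetric and orthogonal, and $Qx=x$. Replacing $R$ by $RQ$ therefore leaves the message unchanged and turns $\widehat x$ into $Q\widehat x$. By Lemma~\ref{lem:sse}, $Q\widehat x=2x-\widehat x$ and $\widehat x$ is bounded. Since $RQ$ is distributed as $R$, we get $\E[\widehat x]=2x-\E[\widehat x]$.
\end{proof}

The next lemma takes the place of both tail estimates.

\begin{lemma}\label{lem:step}
For any integer $k\ge1$ and any $p>0$, we have $\E\big[L_k^{1-p}\big]\ge\mu k\,\E\big[L_{k+1}^{-p}\big]$.
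\end{lemma}
\begin{proof}
The variable $|Z_k|$ has density $\mu e^{-t^2/2}$, the variable $\rho=\sqrt{Z_k^2+Z_{k+1}^2}$ has density $te^{-t^2/2}$, and each is independent of $L_{k-1}$. By the symmetry among the $k$ summands of $L_k$,
\begin{align*}
\E\big[L_k^{1-p}\big]
=k\,\E\left[\frac{|Z_k|}{L_k^{p}}\right]
&=k\,\E\left[\int_0^\infty\frac{t\cdot\mu e^{-t^2/2}}{(L_{k-1}+t)^p}\,dt\right]\\
&=\mu k\,\E\left[\frac1{(L_{k-1}+\rho)^p}\right]
\ge\mu k\,\E\big[L_{k+1}^{-p}\big],
\end{align*}
where the last step is $\rho\le|Z_k|+|Z_{k+1}|$. All integrands are nonnegative, so each step is valid in $[0,\infty]$.
\end{proof}

\begin{theorem}\label{thm:vnmse}
For every $d\ge2$ and every $x\in\mathbb R^d$,
\[
\vnmse=\E\left[\frac d{\norm T_1^2}\right]-1\ \le\ \frac\pi2-1+\frac{\pi}{2(d-1)}.
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:sse} gives the equality, and for $d=2$ it also gives $\vnmse\le1<\pi-1$. Let $d\ge3$ and $Z=(Z_1,\dots,Z_d)$. Then $L_d=\norm Z_2\norm T_1$, where $T=Z/\norm Z_2$ is independent of $\norm Z_2$. An integration by parts gives
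\[
\E\big[\norm Z_2^{-2}\big]=\frac{\int_0^\infty t^{d-3}e^{-t^2/2}\,dt}{\int_0^\infty t^{d-1}e^{-t^2/2}\,dt}=\frac1{d-2},
\]
and therefore
\begin{equation}\label{eq:polar}
\vnmse+1=d(d-2)\,\E\big[L_d^{-2}\big].
\end{equation}
By Lemma~\ref{lem:step}, first with $(k,p)=(d-2,1)$ and then with $(k,p)=(d-1,2)$,
\[
1\ \ge\ \mu(d-2)\,\E\big[L_{d-1}^{-1}\big]\ \ge\ \mu^2(d-2)(d-1)\,\E\big[L_d^{-2}\big].
\]
Since $\mu^2=\frac2\pi$, Eq.~\eqref{eq:polar} yields $\vnmse+1\le\frac\pi2\cdot\frac d{d-1}$, which is the claim.
\end{proof}

This recovers Theorem 4 and Corollary 1 of~\cite{drive}.

\begin{corollary}\label{cor:old}
The bounds \eqref{eq:old1} and \eqref{eq:old2} hold, and $\vnmse\to\frac\pi2-1$ as $d\to\infty$.
\end{corollary}
\begin{proof}
The bound of Theorem~\ref{thm:vnmse} is at most $\pi-1<2.92$, which gives~\eqref{eq:old1}. For $d\ge10$ we have $\frac\pi{2(d-1)}\le\frac\pi d\le\sqrt{1/d}$, which gives~\eqref{eq:old2} because $6\pi^3>12\pi^2$. For the limit, Jensen's inequality gives $\E[L_d^{-2}]\ge(\mu d)^{-2}$, so $\vnmse\ge\frac\pi2-1-\frac\pi d$ by Eq.~\eqref{eq:polar}.
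\end{proof}

\subsection{1b - Distributed Mean Estimation}

Averaging now gives the main guarantee, \cite[Theorem 5]{drive}, with the sharper bound.

\begin{theorem}\label{thm:dme}
Suppose that $n$ clients run DRIVE on vectors $x_{(1)},\dots,x_{(n)}\in\mathbb R^d$ with independent uniform random rotations, and that the server outputs $\widehat x_{\rm avg}=\frac1n\sum_c\widehat x_{(c)}$. Then
\[
\mathit{NMSE}=\frac{\vnmse}{n}\le\frac1n\left(\frac\pi2-1+\frac\pi{2(d-1)}\right),
\]
where $\vnmse=\E[d/\norm T_1^2]-1$ also satisfies \eqref{eq:old1} and~\eqref{eq:old2}.
\end{theorem}
\begin{proof}
The errors $x_{(c)}-\widehat x_{(c)}$ are independent and have mean zero by Theorem~\ref{thm:unbiased}, so their cross terms vanish in expectation. Thus
\[
\E\big[\norm{x_{\rm avg}-\widehat x_{\rm avg}}_2^2\big]
=\frac1{n^2}\sum_c\E\big[\norm{x_{(c)}-\widehat x_{(c)}}_2^2\big]
=\frac{\vnmse}{n}\cdot\frac1n\sum_c\norm{x_{(c)}}_2^2,
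\]
since by Theorem~\ref{thm:vnmse} all clients have the same $\vnmse$. That theorem and Corollary~\ref{cor:old} give the bounds.
\end{proof}

\section{Discussion}\label{sec:discussion}

\noindent\textbf{Proven Error Bounds.} Table~\ref{tab:bounds} compares the bounds and the tools behind them. The present proof has no exceptional event and no parameter to tune. It also gives better numbers: $\vnmse<1$ for $d\ge5$ and $\vnmse<0.673$ for $d\ge17$, which \cite{drive} states for $d\ge4096$ and $d\ge10^5$, respectively. For $d=128$ and $n=10$, our upper and lower bounds place the NMSE between $0.0546$ and $0.0584$; the value measured in \cite[Table 1]{drive} is $0.0567$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}llp{0.37\linewidth}@{}}
\toprule
Result & Bound on $\vnmse$ & Tools beyond polar coordinates\\
\midrule
\cite[Theorem 4(i)]{drive} & $2.92$ & Coordinate density on the sphere, two moments of $\norm T_1$, Beta-function estimates, Chebyshev's inequality\\
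\cite[Theorem 4(ii)]{drive} & $\frac\pi2-1+\sqrt{\frac{(6\pi^3-12\pi^2)\ln d+1}{d}}$, $d\ge135$ & Truncation, Bernstein's inequality, Taylor estimates, a tuned threshold\\
Theorem~\ref{thm:vnmse} & $\frac\pi2-1+\frac\pi{2(d-1)}$ & Symmetry, $\sqrt{a^2+b^2}\le|a|+|b|$\\
\bottomrule
\end{tabular}
\caption{Bounds for Algorithm~\ref{alg:drive} with a uniform random rotation.}\label{tab:bounds}
\end{table}

\T{Message Length.} Following \cite[Appendix B]{drive}, the sender can round $S$ at random without bias. If it rounds to an adjacent floating-point number with $b$ fractional bits, then, given $R$, the result has mean $S$ and variance at most $4^{-b}S^2$. The estimate stays unbiased, and $\vnmse+1=\E[\norm{\widehat x}_2^2]/\norm x_2^2$ grows by a factor of at most $1+4^{-b}$. Since $\norm x_2/\sqrt d\le S\le\norm x_2$, taking $b=\lceil\log_2d\rceil$ gives messages of $d+O(\log d)$ bits whenever $|\log\norm x_2|$ is at most polynomial in $d$.

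\T{Other Rotations and Budgets.} Like the theorem that it proves, our argument concerns uniform rotations and one bit per coordinate. Structured rotations are treated in~\cite{drive,rht}, and other budgets in~\cite{eden}.

\section{Conclusions}

The main guarantee of DRIVE follows from one reflection, which gives unbiasedness, and two uses of the triangle inequality in the plane, which give the error bound. This removes the concentration arguments from the analysis and reduces the remainder from $O(\sqrt{\log d/d})$ to $\frac{\pi}{2(d-1)}$.

\end{document}
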